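# The Redundancy Exponent of Finite Memory Universal Lossless Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal coding of individual sequences over a fixed alphabet of $m$ letters by a deterministic time-invariant $K$-state machine that writes the code bits itself. Redundancy is measured per letter against the zero-order empirical entropy, for the worst sequence, as the length tends to infinity. We show that the least redundancy of a lossless encoder is $K^{-2/(2m-1)}$, up to a polylogarithmic factor. For binary sequences it is $\Omega(K^{-2/3})$ and $O(K^{-2/3}\log^2K)$. The lower bound holds for all information lossless encoders, and the exponent is attained with bounded decoding delay. A binary $K$-state probability assignment can achieve $O(K^{-4/5})$, so coding and probability assignment are not equivalent under a memory constraint. The exponent is set by the rational points near the graph of the entropy function.

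## I. Problem setting

A device with at most $K$ states reads an arbitrary sequence $x^n$ over $\{1,\dots,m\}$, where $m\ge2$ is fixed. It starts in state $s_0$. On reading the letter $a$ in state $s$, it writes a binary word $f(s,a)$, possibly empty, and moves to the state $g(s,a)$. We extend $f$ and $g$ to input words, concatenating the outputs.

Following Ziv and Lempel [5], such an encoder $U$ is *lossless* if, for every $n$, the output $f(s_0,x^n)$ and the final state determine $x^n$. It has *delay* $\Delta$ if a decoder that sees only the output bits, from left to right, has reproduced $x^{n-\Delta}$ once it has read $f(s_0,x^n)$. Finite delay implies losslessness, as one sees by appending $\Delta$ letters. The redundancy of $U$ is

$$R_U=\limsup_{n\to\infty}\ \max_{x^n}\left(\frac{\text{length of } f(s_0,x^n)}{n}-H_{emp}(x^n)\right),$$

where $H_{emp}$ is the entropy of the letter frequencies. As in [5], we count the states of the encoder and place no restriction on the decoder.

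Meron and Feder [1, 2] asked how small the redundancy of a $K$-state universal coder can be. They passed to sequential probability assignment, in which a letter given probability $P$ costs $-\log P$ bits. For binary sequences they proved the bounds $O(K^{-2/3})$ and $\Omega(K^{-4/5})$. The related papers [3, 4] also count the states of a predictor. However, turning probabilities into bits takes memory too. Here we count that memory, and prove

$$\Omega\big(K^{-2/(2m-1)}\big)\ \le\ \inf_{U\text{ lossless}} R_U\ \le\ O\big((K^{-1}\log^3K)^{2/(2m-1)}\big).$$

The exponent arises as follows. A cycle of $q$ states that reads letter counts $v$ and writes $\ell$ bits defines a rational point $(v/q,\ell/q)$. An encoder with redundancy $R$ needs about $R^{-(m-1)}$ essentially disjoint cycles whose points lie within $R$ of the graph of the entropy. Such points typically have denominators of order at least $R^{-1/2}$. We show that the resulting $R^{-(m-1/2)}$ states also suffice, up to logarithmic factors.

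*Notation.* Logarithms are binary and $d=m-1$. The letter $C$, whose value may change, and all implied constants depend only on $m$. For $v\in\mathbb R^m$ put $|v|=\sum_av_a$ and $\bar v=v/|v|$. For $v\ge0$ put $\mathcal H(v)=|v|H(\bar v)$. For a distribution $\theta$, let $w(\theta)$ have coordinates $-\log\theta_a$, and let $E_\theta y=\sum_a\theta_ay_a$. Then

$$\mathcal H(v)=\langle v,w(\theta)\rangle-|v|D(\bar v\|\theta). \tag{1}$$

If $b=u+v$ and $\theta=\bar b$, this gives

$$\mathcal H(b)-\mathcal H(u)-\mathcal H(v)=|u|D(\bar u\|\theta)+|v|D(\bar v\|\theta). \tag{2}$$

So $\mathcal H$ is superadditive and nondecreasing. With $\|z\|_\theta^2=\sum_{\theta_a>0}z_a^2/\theta_a$, we have $|v|D(\bar v\|\theta)\le2\|v-|v|\theta\|_\theta^2/|v|$ whenever $v$ is supported where $\theta$ is.

## II. Candidate machines

**The block code.** This machine stores a block of $t$ letters and then writes its type and its index within the type. Its redundancy is $O(t^{-1}\log t)$. With a table of about $m^t$ states, this is $O(\log\log K/\log K)$.

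**A predictor followed by an entropy coder.** For binary sequences, the counter with reset [3] has log-loss redundancy $\Theta(K^{-1/2}\log K)$. The exponentially decaying memory machine [1] reaches redundancy $R$ with $O(R^{-3/2})$ states. Either can drive an entropy coder such as Duda's asymmetric numeral system [7]. In the usual worst-case analysis, a coder register with $V$ values adds $O(1/V)$ to the redundancy; see [8]. The state counts multiply, so this accounting gives $R^{-5/2}$ states, or redundancy $K^{-2/5}$.

**A machine with integer code lengths.** One could instead attach an integer length $\ell(s,a)$ to each transition and then look for words of these lengths. Define the *Kraft matrix*

$$T_{ss'}=\sum_{a:\,g(s,a)=s'}2^{-\ell(s,a)}.$$

Merhav [6] proved that its spectral radius is at most 1 for a lossless encoder, and left open whether this condition is sufficient. We follow this route. The main task is to find a small machine whose integer lengths are almost ideal on every sequence. A converse to the Kraft condition that loses a logarithmic factor is then enough.

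## III. The "bucket" machine

Fix a large power of two $M$, and put $N=\sqrt M$, $\kappa=2m+1$ and $B=12m$. The machine holds a bucket of at least $M$ letters, described by a count vector $b$. Each input letter is dropped into the bucket. From time to time a representative handful $v$ is taken out and paid for with a whole number of bits. This resembles Ryabko's imaginary sliding window [9], which removes random letters. Here the handful is chosen so that rounding its price wastes almost nothing.

Prices are set by the potential $\Lambda(b)=\mathcal H(b)+\kappa|b|/M$, in the spirit of Shtarkov's maximum likelihood coding [10]. Let $\psi(t)=(t+1)^{t+1}/t^t$, so that $\max(et,1)\le\psi(t)\le e(t+1)$. Then

$$\frac{\max(b_a,1/e)}{|b|+1}\ \le\ 2^{\mathcal H(b)-\mathcal H(b+e_a)}=\frac{\psi(b_a)}{\psi(|b|)}\ \le\ \frac{b_a+1}{|b|}, \tag{3}$$

where $e_a$ is a unit vector. Since $1+m/M\le2^{2m/M}$, it follows that

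$$\sum_a2^{-\Lambda(b+e_a)}\le2^{-1/M}\,2^{-\Lambda(b)}\qquad\text{for }|b|\ge M. \tag{4}$$

Call $b\in\mathbb Z_{\ge0}^m$ *admissible* if $|b|\ge M$ and $G(b)$ divides $|b|$. For the machine of this section, $G\equiv1$. Section IV uses a second choice:

$$G(b)=\text{the largest power of two at most }\max\Big\{1,\frac{M}{16(\nu(b)+1)}\Big\}, \tag{5}$$

where $\nu(b)=|b|-\max_ab_a$. The function $\nu$ is homogeneous and nondecreasing in each coordinate. For both choices, $G(b)$ divides $M$.

A nonzero $v\in\mathbb Z^m_{\ge0}$ is *removable* from an admissible $b$ if $b-v$ is admissible and

$$\big\lceil\Lambda(b)-\Lambda(b-v)\big\rceil\le\mathcal H(v)+B|v|/M. \tag{6}$$

The left side is the *charge* for the removal. An admissible vector with nothing removable is *reduced*. To *reduce* $b$, remove a removable $v$ with the largest $|v|$, if there is one. The result is reduced, since by superadditivity two successive removals combine into one.

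The states of the bucket machine are the reduced vectors. It starts from any $b_0$ with $|b_0|=M$. On the letter $a$ it reduces $b+e_a$. The length $\ell(b,a)$ is the charge, or zero if nothing is removed.

On an input of length $n$ with counts $c$, the removed vectors sum to some $V\le b_0+c$ with $|V|\le n$. By (6), superadditivity and (3),

$$\text{total charge}\le\mathcal H(b_0+c)+\frac{Bn}{M}\le nH_{emp}(x^n)+\frac{Bn}{M}+O\big(M\log(n+M)\big). \tag{7}$$

**Theorem 1:** For fixed $m\ge2$ and all large $K$, there is a lossless $K$-state encoder with redundancy $O\big((K^{-1}\log^3K)^{2/(2m-1)}\big)$.

We first count the reduced vectors, and then replace charges by code words. Part (a) of the next lemma is the classical simplex lemma of Davenport and Schmidt.

**Lemma 1:**

(a) Let $\mathcal L\subset\mathbb R^m$ be a lattice of covolume $1/\Gamma$. Consider the points $p/q$ with $p\in\mathcal L$ and integer $1\le q\le Q$. Those in a given convex set of volume less than $1/(m!\,\Gamma Q^{m+1})$ lie on one hyperplane.

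(b) Let $F$ have Hessian at least $C^{-1}I$ on a closed ball of radius $\rho$ in $\mathbb R^d$. Let $0<\sigma\le\rho$, and let $\Sigma\subset\mathbb R^{d+1}$ be a hyperplane. The set of $\xi$ in the ball for which some $(\xi,t)\in\Sigma$ has $|t-F(\xi)|\le C\sigma^2$ can be covered by $O((\rho/\sigma)^{d-1})$ balls of radius $\sigma$.

**Proof:** (a) The simplex on $m+1$ such points has volume $|\det(p_i,q_i)_i|/(m!\prod q_i)$. The determinant is an integer multiple of $1/\Gamma$, so it must vanish.

(b) If $\Sigma$ is vertical, the set lies in a hyperplane of $\mathbb R^d$. Otherwise subtract an affine function from $F$, so that the set is $\{|F|\le C\sigma^2\}$. It lies in the compact convex set $Z=\{F\le C\sigma^2\}$. If $Z$ contains the ball of radius $3C\sigma$ about $\xi$, strong convexity gives $F(\xi)\le C\sigma^2-\frac92C\sigma^2<-C\sigma^2$. So our set lies within $3C\sigma$ of $\partial Z$. Finally, $\partial Z$ is the image of a sphere of radius $2\rho$ under the nearest point map onto $Z$, which is 1-Lipschitz. ∎

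We also use Khinchin's flatness theorem (see [11]). It states that if a convex body in $\mathbb R^r$ misses a translate of a lattice, then some nonzero vector of the dual lattice, viewed as a linear function, varies on the body by at most a constant depending only on $r$.

**Lemma 2:** For either choice of $G$, every reduced vector has $|b|<2M$, and

$$\sum_{b\text{ reduced}}G(b)\le CM^{d+1/2}\log^2M .$$

**Proof:** Write $\theta=\bar b$.

*Step 1: large buckets.* Suppose $|b|\ge2M$. Round the coordinates of $M\theta$ up or down to get an integer vector $u\le b$ with $|u|=M$. It is admissible. Put $v=b-u$, so that $|v|\ge M$ and $|v|\ge|b|/2$. Since $\|u-M\theta\|_\theta^2\le m|b|$, the right side of (2) is at most $8m|v|/M$. The charge is therefore at most $\mathcal H(v)+(8m+\kappa+1)|v|/M$, and $v$ is removable.

Hence a reduced vector has a *level* $j=|b|-M$ in $[0,M)$, and $G(b)$ divides $j$.

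*Step 2: classes.* Vectors with a zero coordinate contribute $O(M^d)$ to the sum. Indeed, there are $O(M^{d-1})$ choices for the most frequent letter and the counts of the other letters. These determine $G$ and leave at most $M/G$ levels.

Divide the other vectors into classes by $\tau_a/2<\theta_a\le\tau_a$, where each $\tau_a\le1$ is a power of two. Put $\delta=\min_a\tau_a\ge1/(2M)$ and $\Pi=\prod_a\tau_a$. A class has at most $CM^d\Pi$ vectors at each level. Within a class, $G$ varies by a factor of at most 4, and $G\le1/\delta$. Let $\Gamma$ be four times its largest value in the class.

We claim that, for a suitable constant $C_1$, each level $j>C_1\Gamma$ contains at most

$$C\,\frac{N\log M}{j\sqrt\delta}\,M^d\,\Pi \tag{8}$$

reduced vectors of the class.

The claim implies the lemma. The levels that occur are multiples of $\Gamma/16$, so the class contributes at most

$$CM^d\Pi\big(\Gamma+N\delta^{-1/2}\log^2M\big)\le CM^dN\sqrt\Pi\,\log^2M .$$

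Here we used $\Gamma\le4/\delta\le CN\delta^{-1/2}$ and $\Pi\le\delta$. The sum of $\sqrt\Pi$ over all classes is bounded.

*Step 3: a reduced vector satisfies an approximate linear relation.* Let $b$ be reduced, in the given class and at level $j$. Put $w=w(\theta)$. Consider the convex body of all $(v,\ell)\in\mathbb R^{m+1}$ such that, with $z=v-|v|\theta$,

$$\frac j2\le|v|\le j,\qquad\|z\|_\theta\le\frac j{4N},\qquad\frac{(\kappa+1)j}M\le\ell-\langle v,w\rangle\le\frac{(\kappa+2)j}M. \tag{9}$$

Suppose it contains an integer point with $|v|\equiv|b|\pmod\Gamma$, and put $u=b-v$. Since $\theta_a\ge1/(2M)$, we have $|z_a|\le\theta_aj/2$. Hence $v\ge0$ and $u\ge b/4$. Thus $G(u)$ divides $\Gamma$, and $u$ is admissible. Both terms on the right of (2) are at most $j/(4M)$. So by (1),

$$\Lambda(b)-\Lambda(u)=\langle v,w\rangle+|u|D(\bar u\|\theta)+\frac{\kappa|v|}M\ \le\ \ell\ \le\ \mathcal H(v)+\frac{(\kappa+3)j}M .$$

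As $j\le2|v|$ and $2\kappa+6\le B$, the vector $v$ is removable. This is a contradiction.

The flatness theorem now gives a nonzero pair $(p,q)$ for which $\langle p,v\rangle-q\ell$ varies by at most $C$ on (9). Here $q\ge0$ is an integer, and $p$ lies in the lattice $\mathcal L=\mathbb Z^m+\Gamma^{-1}\mathbb Z\mathbf 1$, of covolume $1/\Gamma$. With $y=p-qw$, this linear function equals

$$|v|\,E_\theta y+\langle y,z\rangle-q\big(\ell-\langle v,w\rangle\big).$$

The three quantities in (9) vary independently. The maximum of $\langle y,z\rangle$ over $\sum_az_a=0$, $\|z\|_\theta\le1$ is the standard deviation of $y$ under $\theta$. So for a suitable constant $C_1$, and with $\lambda=C_1N/j$,

$$|E_\theta y|\le\lambda/N,\qquad E_\theta y^2\le\lambda^2,\qquad q\le\lambda N. \tag{10}$$

Let $\epsilon_1$ be a small constant, chosen below. We may assume $\lambda\le\epsilon_1\sqrt\delta$, since otherwise (8) follows from the size of the class.

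Then $q\ne0$. For if $q=0$, then $y=p$. A nonconstant $p\in\mathcal L$ has $E_\theta p^2\ge\delta/8>\lambda^2$. A nonzero constant $p$ has $|E_\theta p|\ge1/\Gamma>\lambda/N$.

*Step 4: few vectors satisfy such a relation.* Fix a power of two $Q\le\lambda N$, and count the $b$ whose relation has $Q\le q<2Q$. Put

$$\sigma=\lambda/Q\ge1/N,\qquad\rho=\epsilon_1\sqrt\delta/Q\ge\sigma .$$

By (10), $p/q=w(\theta)+\zeta$ with $|E_\theta\zeta|\le\sigma^2$ and $E_\theta\zeta^2\le\sigma^2$. In particular $|\zeta_a|\le1$, and

$$\log\sum_a2^{-p_a/q}=\log E_\theta2^{-\zeta}=O(\sigma^2). \tag{11}$$

Drop a coordinate with the largest $\tau_a$, which is at least $1/m$. In the other $d$ coordinates, cut the class into at most $C\rho^{-d}\sqrt\Pi$ boxes with sides $\rho\sqrt{\tau_a}$.

Fix a box and one of the types $\theta^0$ being counted in it. Give $\mathbb R^m$ the Euclidean norm $\|y\|^2=E_{\theta^0}y^2$. For the types of the class in this box, $\|w(\theta)-w(\theta^0)\|\le C\rho$. So we may write

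$$p/q=w(\theta^0)-\xi+t\mathbf 1,\qquad E_{\theta^0}\xi=0,\qquad\|\xi\|\le C\rho .$$

Put $F(\xi)=\log E_{\theta^0}2^\xi$. Then (11) says that $|t-F(\xi)|\le C\sigma^2$.

For small $\epsilon_1$, all $|\xi_a|\le1$ on this $d$-dimensional ball. The Hessian of $F$ is $\ln2$ times the variance under a distribution within a factor 4 of $\theta^0$. It is therefore bounded above and below by positive constants. Also $F$ and its gradient vanish at 0, so $|t|\le C\rho^2$.

The points $p/q$ thus lie in a cylinder of ordinary volume at most

$$C\rho^{m+1}\prod_a(\theta^0_a)^{-1/2}\le C\rho^{m+1}\delta^{-(m-1)/2}=C\epsilon_1^{m+1}\,\delta\,Q^{-m-1}.$$

The constant here does not depend on $\epsilon_1$. Since $\Gamma\le4/\delta$, we can fix $\epsilon_1$ so that Lemma 1(a) puts these points on a hyperplane. By Lemma 1(b), their vectors $\xi$ are covered by $C(\rho/\sigma)^{d-1}$ balls of radius $\sigma$.

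Two types that belong to the same ball satisfy $\|w(\theta)-w(\theta')\|\le C\sigma$, and hence $|\theta_a-\theta'_a|\le C\sigma\sqrt{\tau_a}$. Since $M\sigma\sqrt{\tau_a}\ge1/2$, a ball accounts for at most $C(M\sigma)^d\sqrt\Pi$ vectors at level $j$.

Multiplying the numbers of boxes, balls and vectors gives

$$C(\sigma/\rho)M^d\Pi\le C\lambda\delta^{-1/2}M^d\Pi .$$

There are at most $\log M$ values of $Q$, which proves (8). ∎

It remains to produce bits. For a positive dyadic rational $Z$, let $\operatorname{dig}Z$ be the set of exponents in its finite binary expansion.

The idea of one state per binary digit comes from the streaming version of Elias's extractor [12], due to Blume-Kohout, Croke and Gottesman [13], who apply it to binomial coefficients. We apply it to an approximate eigenvector, a tool familiar from state splitting [14]. Decoding runs backwards, as in [7].

**Lemma 3:** Suppose that finitely many items have sizes that are integer powers of two, with sum at most $Z$. Then each item of size $2^r$ can be given a digit $i\in\operatorname{dig}Z$ with $i\ge r$ and a binary word of length $i-r$, so that the words of the items given any one digit form a suffix code.

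**Proof:** Lay the items along $[0,Z)$ in decreasing order of size. Lay intervals of lengths $2^i$, $i\in\operatorname{dig}Z$, in the same way. All these intervals are dyadic. An item of size $2^r$ ends at or before $2^r\lfloor Z/2^r\rfloor$, so it lies inside the interval of a digit $i\ge r$. Give it the reversal of its binary address in that interval. ∎

**Lemma 4:** Suppose that a machine with state set $S$ and integer lengths has a Kraft matrix $T$ of spectral radius at most $2^{-\varepsilon}$, where $0<\varepsilon\le1$. Put $J=\lceil\log(1/\varepsilon)\rceil+3$. There is a lossless encoder with at most $J|S|$ states whose output length differs from the sum of the given lengths by an amount bounded independently of the input.

**Proof:** The positive row vector $\pi=\sum_{t\ge0}2^{t\varepsilon/2}\mathbf 1T^t$ satisfies $\pi T\le2^{-\varepsilon/2}\pi$. Truncate each entry to its $J$ leading binary places, to get $\pi'$. Then $\pi\ge\pi'\ge(1-\varepsilon/4)\pi\ge2^{-\varepsilon/2}\pi$, so $\pi'T\le\pi'$.

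The new states are the pairs $(s,i)$ with $i\in\operatorname{dig}\pi'(s)$. Fix $s'$. Regard each triple $(s,i,a)$ with $g(s,a)=s'$ as an item of size $2^{i-\ell(s,a)}$. These sizes sum to at most $\pi'(s')$, so Lemma 3 gives the item a digit $i'$ and a word. On the letter $a$ in state $(s,i)$, the encoder writes this word and moves to $(s',i')$.

The word has length $\ell(s,a)+i'-i$, and the corrections telescope. The words entering any state form a suffix code. So the final state and the output determine the last transition, and then all earlier ones. ∎

**Proof of Theorem 1:** Take $G\equiv1$. A charge is at least the corresponding drop in $\Lambda$. Hence by (4), the positive vector $r(b)=2^{-\Lambda(b)}$ satisfies $Tr\le2^{-1/M}r$, and Lemma 4 applies with $\varepsilon=1/M$. By Lemma 2 the encoder has $O(M^{m-1/2}\log^3M)$ states. By (7) its redundancy is at most $B/M$. Take the largest $M$ that $K$ allows. ∎

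## IV. The bucket machine with bounded delay

The decoder above must wait for the end of the sequence. We now remove this restriction. The input is parsed into phrases, each described by a short *tag* and a string of *raw bits*. The tags are inserted among the raw bits at positions that the decoder can compute in advance.

**Theorem 2:** For fixed $m\ge2$ and all large $K$, there is a $K$-state encoder with redundancy at most $K^{-2/(2m-1)}(\log K)^C$ and delay $O(K^{2/(2m-1)}\log^3K)$.

**Proof:** Use the choice (5) of $G$. Put $h=\log^2M$ and $k=4h\log M$. "Polylog" means at most $(\log M)^C$.

*Step 1: phrases.* A phrase starts from a reduced bucket $b$. Give a word with counts $c$ the weight $P(c)=2^{\Lambda(b)-\Lambda(b+c)}$. By (4), a prefix-free set of nonempty words has total weight at most $2^{-1/M}$.

Within the phrase we run the extractor of [13] with a stopping rule. It is defined by induction on $|c|$. Let $W(c)$ be the number of words with counts $c$ that have not stopped at a proper prefix. The states are the pairs $(c,i)$ with $i\in\operatorname{dig}W(c)$, and the initial state is $(0,0)$. The state $(c,i)$ is

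- a *regular stop* if $b+c$ is admissible and $i\ge k$;
- otherwise a *forced stop* if $P(c)<2^{-3k}$.

To define the transitions into the states with counts $c$, apply Lemma 3 with $Z=W(c)$. The items are the non-stopping states $(c-e_a,i)$, with sizes $2^i$. The words supplied by the lemma are the raw bits.

On reaching $(c,i)$ the extractor has emitted $i$ raw bits, and these together with $(c,i)$ determine the word read. So at most $2^i$ words lead to $(c,i)$. Summing over $i$ shows that exactly $2^i$ do. This maintains the induction, because the item sizes at the next length then sum to $W$.

We next bound the range of $(c,i)$. Each letter multiplies $P$ by at most $2^{-1/M}$, so $|c|\le3kM+1$ and $|b+c|\le4kM$. By (3), each letter multiplies $P$ by at least $M^{-2}$. As $2^iP(c)\le1$, we get $i\le3k+2\log M$.

Let $a^*$ be a most frequent letter of $b$. By monotonicity, $P(c)\le P(c_ae_a)$ for every $a$. For $a\ne a^*$, each of the first $M/4$ copies of $a$ added to $b$ multiplies $P$ by at most $3/4$. For $a^*$, use $\partial\mathcal H/\partial b_a=\log(|b|/b_a)$: in our range, each copy raises $\Lambda$ by at least $(\nu(b)+1)/(4kM)$. Consequently

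$$c_a\le Ck\quad(a\ne a^*),\qquad c_{a^*}\le Ck^2G(b),\qquad \frac{G(b)}{Ck}\le G(b+c)\le G(b). \tag{12}$$

The extractor therefore has at most polylog times $G(b)$ states, which is at most $M^2$.

*Step 2: forced stops have total weight at most $2M^22^{-h}$.* Take a word that ends in a forced stop. Let $(c',i')$ be the state at its longest proper prefix for which $b'=b+c'$ is admissible. Then $i'<k$. Put $G'=G(b')$ and $\nu'=\nu(b')$. Since $G$ does not increase along a word, the remaining piece has at most $G'$ letters.

The prefixes with $P(c')<2^{-2k}$ have total weight at most $M^22^{-k}$.

For any other prefix, the remaining piece raises $\Lambda$ by more than $k$. In particular $G'>1$, so $\nu'+1\le M/(16G')$. Call a letter *rare* if it is not the most frequent letter of $b'$. If the piece had fewer than $h$ rare letters, then by (3) it would raise $\Lambda$ by at most

$$2h\log M+CG'(\nu'+h)/M<k.$$

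So it has at least $h$ rare letters. Until the $h$-th occurs, the rare letters have combined conditional weight at most $(\nu'+h+m)/M\le h/(8G')$ at each position. Such pieces therefore have conditional weight at most $\binom{G'}h(h/(8G'))^h\le2^{-h}$. Summing over the states $(c',i')$ proves the assertion.

*Step 3: tags.* At a regular stop, put $b^+=b+c$.

At a forced stop, let $r$ be the residue of $|b+c|$ modulo $G(b+c)$, and put $b^+=b+c-re_{a^*}$. If $r>0$ then $\nu(b+c)\le M/32$, so $a^*$ is the most frequent letter both before and after this deletion. Thus $\nu$ is unchanged, $b^+$ is admissible, and by (3) the deletion lowers $\Lambda$ by at most $C$. Append to the raw bits $\max(k-i,0)$ zeros, followed by $r$ written in $\log M$ bits.

The tag $\beta$ consists of $b^+$, $i$ and the kind of stop. It determines the number $I(\beta)$ of raw bits, and $k\le I(\beta)\le4k$. Given $b$, the tag and the raw bits determine the phrase. By (12) and the admissibility of $b^+$, there are only polylog many tags for each $b$.

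Now reduce $b^+$, at a charge $\chi(\beta)$, to the bucket $b_\beta$ that starts the next phrase. Deleting letters does not affect the proof of (7), so these charges obey that bound.

We will need the estimate

$$G(b_\beta)\le Ck^2G(b). \tag{13}$$

To prove it, note that (2) and (6) give $D(\overline{b_\beta}\,\|\,\overline{b^+})\le Ck/M$. Divergence dominates squared Hellinger distance. So for any set of letters, the square roots of its two probabilities differ by at most $\sqrt{Ck/M}$. Take the set of all letters except a most frequent one of $b_\beta$. This gives $\nu(b)\le\nu(b^+)\le Ck^2(\nu(b_\beta)+1)$, and (13) follows.

By Step 2, for large $M$,

$$\sum_\beta2^{I(\beta)+\Lambda(b)-\Lambda(b^+)}\le2^{-1/M}+CM\sum_{(c,i)\text{ forced}}(2^i+2^k)P(c)\le1-\frac1{2M}.$$

Put $\alpha(b)=2^{\lceil\Lambda(b)\rceil-\Lambda(b)}\in[1,2)$, and define the integer

$$L(\beta)=\min\big\{k/4,\ \chi(\beta)-I(\beta)+\lceil\Lambda(b_\beta)\rceil-\lceil\Lambda(b)\rceil\big\}. \tag{14}$$

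We have $\chi(\beta)\ge\Lambda(b^+)-\Lambda(b_\beta)$. Also, the tags with $L(\beta)=k/4$ contribute at most polylog times $2^{-k/4}$ to the following sum. Hence

$$\sum_\beta2^{-L(\beta)}\frac{\alpha(b_\beta)}{\alpha(b)}\le1-\frac1{4M}.$$

In particular $L(\beta)\ge0$.

*Step 4: inserting the tags.* The raw bits will carry fractions of a bit from one tag to the next. This is akin to the information carriers of Dodis, Pătraşcu and Thorup [15].

Let $J=\log M+4$. Round $\alpha(b)$ and $1/\alpha(b)$ up to multiples $X(b)$ and $Y(b)$ of $2^{-J}$. Then

$$1\le X(b)Y(b)<2,\qquad Y(b)\sum_\beta2^{-L(\beta)}X(b_\beta)\le1 .$$

Expanding in binary digits gives two codes.

- The terms $2^{\xi+\eta}$, for $\xi\in\operatorname{dig}X(b)$ and $\eta\in\operatorname{dig}Y(b)$, are each at most 1 and sum to at least 1. Taken in decreasing order, some of them sum to exactly 1. Their pairs $(\xi,\eta)$ index a complete prefix code $\mathcal P_b$ with lengths $-\xi-\eta\le2J$.
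- By Kraft's inequality there is a suffix code $\mathcal S_b$ with a word of length $L(\beta)-\eta-\xi$ for every triple $(\eta,\beta,\xi)$ with $\eta\in\operatorname{dig}Y(b)$ and $\xi\in\operatorname{dig}X(b_\beta)$.

Let phrase $t$ start from $b_t$ and have tag $\beta_t$, with values $I_t$ and $L_t$. Fix $\eta_0\in\operatorname{dig}Y(b_1)$. The raw bits of all phrases form one stream, which is processed as it is produced. Its first $4k$ bits are copied to the output. The rest is cut into segments of lengths $I_1,I_2,\dots$

Since all $I_s$ lie in $[k,4k]$, segment $t$ consists of bits from phrases $t+1,\dots,t+4$. So $\beta_t$ and $b_{t+1}$ are known when it begins. On this segment the encoder does the following.

1. It reads a word of $\mathcal P_{b_{t+1}}$, writes nothing, and records the corresponding pair $(\xi_t,\eta_t)$.
2. It copies the next $k/2-L_t+\xi_t$ bits.
3. It writes the word of $\mathcal S_{b_t}$ for $(\eta_{t-1},\beta_t,\xi_t)$.
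4. It copies the rest of the segment.

These operations fit in the segment, because $J\le k/4$ and $2J+k/2+1\le k$.

The segment produces $I_t+L_t+\eta_t-\eta_{t-1}$ output bits. By (14), the total output exceeds the total charge by at most a constant depending on $M$. So the redundancy is at most $B/M$.

*Step 5: decoding and memory.* The word written in operation 3 ends at output position

$$4k+\frac k2-\eta_0+\sum_{s<t}(I_s+L_s),$$

which depends only on the earlier tags. On reaching this position, the decoder reads a word of $\mathcal S_{b_t}$ backwards and learns $(\eta_{t-1},\beta_t,\xi_t)$. It now knows $(\xi_{t-1},\eta_{t-1})$, so it can restore segment $t-1$. It has then recovered $4k+\sum_{s<t}I_s$ raw bits and $t$ tags, and hence phrases $1,\dots,t$. The encoder writes this position by the end of phrase $t+4$. So the delay is at most $5(3kM+1)$.

During segment $t$ the encoder stores $b_t$, at most four tags from $\beta_t$ on, and the extractor state. It also stores $\eta_{t-1}$, a node of the tree of $\mathcal P_{b_{t+1}}$, and a counter up to $4k$. The later buckets are functions of $b_t$ and the tags. By (12) and (13), these data take at most polylog times $G(b_t)$ values for each $b_t$. The same bound covers the initial copying.

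By Lemma 2, the encoder has at most $M^{m-1/2}(\log M)^C$ states. Take the largest $M$ that $K$ allows. ∎

## V. Lower bound

**Theorem 3:** For fixed $m\ge2$, every lossless $K$-state encoder has redundancy at least $C^{-1}K^{-2/(2m-1)}$.

**Proof:** It suffices to show that $K\ge C^{-1}R^{-d-1/2}$ whenever $R_U\le R$ and $R>0$ is sufficiently small. We use the threshold sequences of [1], extended to $m$ letters. The additional constraint is that a cycle writes a whole number of bits.

*The implicit predictor.* Restrict the encoder to a reachable, closed, strongly connected set of states. Let $T$ be the Kraft matrix of its output lengths $\ell(s,a)$. By losslessness, inputs of length $n$ that join two given states have distinct outputs. So $(T^n)_{ss'}\le1+n\max\ell$, and the spectral radius $\gamma$ is at most 1, as in [6].

Let $r$ be the positive right Perron vector. Then

$$P_s(a)=\frac{2^{-\ell(s,a)}\,r(g(s,a))}{\gamma\,r(s)}$$

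is a distribution on letters. Around any cycle, the output length is at least $\sum-\log P_s(a)$.

*Threshold cycles.* Identify a distribution with its first $d$ coordinates. Let $\Omega$ be a small fixed ball about the uniform distribution. For $\theta\in\Omega$, start from a fixed state, and in each state $s$ feed the first letter that maximizes $\theta_a/P_s(a)$. If the maximum is $\mu$, then

$$\tfrac12\|\theta-P_s\|_1=\sum_a(\theta_a-P_s(a))_+\le1-1/\mu\le\log\mu .$$

The encoder enters a cycle of $q$ distinct states. Let $v$ be its letter counts and $\ell$ its output length. Repeating the cycle shows that $\ell\le\mathcal H(v)+Rq$. With (1), this gives

$$\langle v,w(\theta)\rangle+\frac12\sum_{s\text{ in the cycle}}\|\theta-P_s\|_1\ \le\ \ell\ \le\ \langle v,w(\theta)\rangle-qD(\bar v\|\theta)+Rq .$$

Three facts follow.

1. At least $q/2$ states satisfy $\|\theta-P_s\|_1\le4R$.
2. We have $D(\bar v\|\theta)\le R$, so $\bar v$ is within $C\sqrt R$ of $\theta$ by Pinsker's inequality.
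3. We have $0\le\ell/q-H(\bar v)\le R$.

*Most threshold cycles are long.* For small constants $\epsilon_2$ and $\epsilon_3$, put $\sigma=\sqrt R$, $\rho=\sigma/\epsilon_3$ and $Q=\epsilon_2/\rho$. Cover $\Omega$ by $C\rho^{-d}$ balls of radius $\rho$. In one such ball, consider the $\theta$ whose cycle has $q\le Q$.

By facts 2 and 3, the rational points $(v_1,\dots,v_d,-\ell)/q$ lie over the doubled ball, within $C\rho^2$ of a tangent plane to the graph of $-H$. This is a convex set of volume at most $C\rho^{m+1}=C\epsilon_2^{m+1}Q^{-m-1}$. For small $\epsilon_2$, Lemma 1(a) with $\mathcal L=\mathbb Z^m$ puts the points on a hyperplane.

The function $-H$ is strongly convex. By fact 3 and Lemma 1(b), the types $\bar v$ are covered by $C(\rho/\sigma)^{d-1}$ balls of radius $\sigma$. By fact 2, the corresponding $\theta$ occupy volume at most $C\sigma\rho^{d-1}$.

Summing over the cover, the set of $\theta\in\Omega$ with $q\le Q$ has volume at most $C\sigma/\rho=C\epsilon_3$. Choose $\epsilon_3$ so that this is at most half the volume of $\Omega$.

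*Counting states.* For every other $\theta$, fact 1 gives at least $Q/2$ states with $\|\theta-P_s\|_1\le4R$. A given state satisfies this for a set of $\theta$ of volume at most $CR^d$. Integrating over $\Omega$ gives $CKR^d\ge Q=\epsilon_2\epsilon_3R^{-1/2}$, as required. ∎

**Remark 1 (coding is harder than probability assignment):** To compare the two problems we need an upper bound for binary predictors. The bucket supplies one that matches the $\Omega(K^{-4/5})$ bound of [1].

Take $m=2$ and $G\equiv1$, and omit the ceiling in (6). In state $b$, assign the letter $a$ a probability of at least $2^{\Lambda(b)-\Lambda(b+e_a)}$, which (4) permits. The log-loss is at most the total charge plus a bounded term. So the log-loss redundancy is at most $B/M$.

Count the states as in Lemma 2, applying flatness in $\mathbb Z^2$ to the first two conditions of (9). For a reduced vector at level $j>C$, this gives a nonzero integer $p$ with $|E_\theta p|\le C/j$ and

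$$1\le q:=|p_1-p_2|\le CN/(j\sqrt\delta).$$

So the smaller coordinate of $\theta$ is within $C/(jq)$ of a fraction with denominator $q$. There are $O(q\delta+1)$ relevant fractions. Each accounts for $O(M/(jq))$ vectors, since $jq\le CM$. Summing over $q$, the class has at most

$$C\min\Big\{M\delta,\ \frac{MN\sqrt\delta}{j^2}+\frac{M\log M}j\Big\}$$

reduced vectors at level $j$. The sum over levels is $O(M^{5/4}\delta^{3/4}+M\log^2M)$, and the sum over classes is $O(M^{5/4})$.

Thus binary predictors achieve $O(K^{-4/5})$, while by Theorem 3 every binary lossless encoder has redundancy $\Omega(K^{-2/3})$.

**Remark 2:** The theorems determine the exponent, but not the power of $\log K$. We do not know whether any logarithmic factor is necessary. We also do not know whether the exponent can be attained with bounded delay when the decoder is limited to $K$ states as well.

## References

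[1] E. Meron and M. Feder, "Finite memory universal coding of individual binary sequences," Tel Aviv University.

[2] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 50, no. 7, 2004.

[3] D. Rajwan and M. Feder, "Universal finite memory machines for coding binary sequences," *Proc. Data Compression Conference*, pp. 113–122, 2000.

[4] R. Dar and M. Feder, "Finite-memory prediction as well as the empirical mean," arXiv:1102.2836.

[5] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. 24, no. 5, pp. 530–536, 1978.

[6] N. Merhav, "Generalized forms of the Kraft inequality for finite-state encoders," arXiv:2601.16594.

[7] J. Duda, "Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding," arXiv:1311.2540.

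[8] D. Kosolobov, "Efficiency of ANS entropy encoders," arXiv:2201.02514.

[9] B. Ya. Ryabko, "Imaginary sliding window as a tool for data compression," *Problems of Inform. Transmission*, vol. 32, no. 2, 1996.

[10] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Inform. Transmission*, vol. 23, no. 3, pp. 175–186, 1987.

[11] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Ann. of Math.*, vol. 128, pp. 577–602, 1988.

[12] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, pp. 865–870, 1972.

[13] R. Blume-Kohout, S. Croke and D. Gottesman, "Streaming universal distortion-free entanglement concentration," arXiv:0910.5952.

[14] R. Adler, D. Coppersmith and M. Hassner, "Algorithms for sliding block codes," *IEEE Trans. Inform. Theory*, vol. 29, no. 1, pp. 5–22, 1983.

[15] Y. Dodis, M. Pătraşcu and M. Thorup, "Changing base without losing space," *Proc. ACM Symposium on Theory of Computing*, 2010.
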